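\documentclass[conference,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\He}{\mathrm{He}}
\allowdisplaybreaks

\begin{document}

\title{Information-Theoretic Limits of Approximate Gradient Coding with Linearly Coded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each of $n$ workers straggles with probability $\delta$, gradient codes need a load of order $\log(1/\epsilon)/\log(1/\delta)$ to reach error $\epsilon\ge 1/n$. The known proofs count data partitions that lose all their copies. They say nothing about workers that store coded data, because then constant load is enough to lose no data. We prove that the logarithm persists. For logistic regression with Gaussian features, fixed $\delta$ and $\epsilon\to0$, the minimum load is asymptotically $\log\min\{n,1/\epsilon\}/\log(1/\delta)$, which repetition attains. The converse allows any data-independent linear encoding of the data, arbitrary computation at the workers, nonlinear decoding and any number of rounds. It requires the number of samples per model coordinate to exceed a polynomial in $n$ and in the number of bits sent per coordinate. Linear decoders need no such condition. For every generalized linear model with a bounded Lipschitz link, under similar conditions, we determine the minimum load up to a factor depending only on $\delta$. It is governed by the Hermite spectrum of the link, and a two-layer precoded scheme attains it.
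\end{abstract}

\section{Introduction}

Synchronous distributed gradient descent advances at the pace of its slowest workers, called stragglers. Gradient coding~\cite{tandon} avoids the wait by placing each of $n$ data partitions at several of the $n$ workers. The number of partitions per worker is the \emph{computation load}. Exact recovery in the presence of any $s$ stragglers needs load $s+1$.

Wang, Liu and Shroff~\cite{wls} showed that far less is needed when a random fraction $\delta$ of the workers straggle. The load is of order $\log n/\log(1/\delta)$ for exact recovery with high probability, and of order $\log(1/\epsilon)/\log(1/\delta)$ for recovery with error $\epsilon$. Their converse rests on one event: all copies of some partitions land on stragglers.

This event disappears once workers may store mixtures of samples. An erasure code of redundancy slightly above $1/(1-\delta)$ leaves the entire data set in the hands of the surviving workers. In data transmission, this is how the same logarithm is removed: a raptor code puts a \emph{precode} in front of a sparse code~\cite{raptor}. The batch raptor code of~\cite{wls} has no precode, since its first layer only groups partitions.

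The obstacle is that a gradient is a nonlinear function of the data. For polynomial gradients it can be overcome~\cite{lcc,pcr}. For logistic regression, the model trained in~\cite{wls}, one could try a polynomial approximation of the sigmoid, a nonlinear decoder, or several rounds of messages. This leads to the question studied here.

\emph{Is the logarithmic load a limit on computing gradients in the presence of stragglers, or only a limit on replication? For which losses can a precode reduce it, and by how much?}

\subsection{Main Contribution}

We consider generalized linear models with $N$ Gaussian samples in $\R^p$ and a bounded Lipschitz link. Each worker stores an arbitrary linear image of the data matrix, chosen before the data and the model are known. The survivors then run an arbitrary interactive protocol, with $b$ bits in total per gradient coordinate. We keep $\delta$ fixed and let $\epsilon\to0$.

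Our first result concerns logistic regression. Let $M=\min\{n,1/\epsilon\}$ and fix $\gamma>0$. If $N/p\ge M^{O(1/\gamma)}b^3$, then every scheme of error $\epsilon$ has load
\begin{equation}
d\ \ge\ (1-\gamma)\frac{\log M}{\log(1/\delta)} .
\end{equation}
Fractional repetition attains this bound, including its leading constant, with uncoded data and one round. The bound therefore holds even for schemes in which the survivors jointly hold every sample. When the master decodes linearly, it holds for all $N$ and $p$ and for real messages of any length.

Our second result covers every nonconstant bounded Lipschitz link. Let $\tau(r)$ be the mean squared error, under the Gaussian measure, of the best approximation of the link by a polynomial of degree less than $r$. For $\epsilon\ge1/n$, $p\ge\log(1/\epsilon)$ and $N/p$ polynomially large, the minimum load is
\begin{equation}
\Theta\Big(\min_{r\ge1}\big\{r+\log_+(\tau(r)/\epsilon)\big\}\Big),
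\end{equation}
with constants that depend only on $\delta$. The matching scheme precodes the polynomial part of the link and repeats the remainder. For a sinusoidal link its load is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$, which is below the bound for uncoded data. Table~\ref{tab} compares the scope of the converses.

\begin{table}[t]
\centering
\caption{Scope of converses for straggler-tolerant computation}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Converse & Stored data & Messages & Stragglers, recovery\\
\hline
\cite{tandon} & uncoded & linear, one round & worst case, exact\\
\cite{wls,gw} & uncoded & linear, one round & random, approximate\\
\cite{lcc} & linearly coded & values of the target polynomial & worst case, exact\\
This paper$^*$ & linearly coded & arbitrary, any number of rounds & random, approximate\\
\hline
\end{tabular}

\smallskip
{\footnotesize $^*$Gaussian features. The ratio $N/p$ must be polynomially large unless the decoder is linear.}
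\end{table}

\subsection{Related Literature}

Approximate gradient codes were introduced in~\cite{raviv,cpe}. For uncoded data with replication $d$, the best expected error under random stragglers is of order $\delta^d$~\cite{cpe,gw}. Munim and Ramamoorthy~\cite{mr} give a worst-case converse for shortened messages, again for uncoded data.

A second line of work encodes the data. Examples include codes for linear maps and least squares~\cite{lee,karakus,pcr}, Lagrange coding for polynomials~\cite{lcc}, and its use with a polynomial sigmoid~\cite{so}. Approximate schemes for general functions appear in~\cite{berrut,gcc}, and their error under independent stragglers is bounded from above in~\cite{moradi}. The converses in~\cite{lcc,pcr} concern exact recovery of polynomials under worst-case stragglers. We know of no earlier logarithmic converse for approximate gradients that allows both coded data and interaction.

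The proof uses ideas from other areas. Dividing linear forms into groups, none of which determines a target, is the idea behind Cauchy--Schwarz complexity~\cite{gt} and the limits of multiplicative secret sharing~\cite{biw}. Our communication bound starts from the multiparty discrepancy inequality of Babai, Nisan and Szegedy~\cite{bns}. It then treats the probability of a transcript as an approximate polynomial, in the tradition of~\cite{razborov,ksw,sherstov}. With two groups, the underlying estimation problem is a relative of Gap-Hamming~\cite{cr}. What we add is a random grouping that preserves the exponent $\log(1/\delta)$, and a multiparty bound for mean squared error whose sample requirement is linear in $p$.

\section{Preliminaries}

\subsection{Problem Formulation}

The data matrix $X\in\R^{N\times p}$, with $p\ge2$, has independent standard Gaussian entries and rows $x_1,\dots,x_N$. The labels $y_1,\dots,y_N\in[0,1]$ are fixed and known to everyone. The model $\beta$ is uniform on the unit sphere and independent of $X$. The master wants the gradient
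\begin{equation}
g=\sum_{j=1}^N\big(\psi(\langle\beta,x_j\rangle)-y_j\big)x_j ,
\end{equation}
where the link $\psi:\R\to[0,1]$ is $K$-Lipschitz. Logistic regression at a parameter of norm $R$ corresponds to $\psi(t)=1/(1+e^{-Rt})$.

\begin{definition}[Load]
Worker $i\in[n]$ stores $A_i(X)$. Here $A_i$ is a linear map on $\R^{N\times p}$ that does not depend on $X$, $\beta$ or the stragglers. The load is at most $d$ if every $A_i$ has rank at most $dNp/n$.
\end{definition}

The maps may mix samples, features or both. For uncoded partitions this is the computation load of~\cite{wls}. For coded data it measures the amount of data that a worker holds, and all local computation is free.

Each worker straggles independently with probability $\delta\in(0,1)$. Let $S$ be the set of survivors. Both $S$ and $\beta$ are announced, and everything after storage may depend on them.

\begin{definition}[Schemes]
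A scheme is \emph{additive} if the master outputs $\hat g=f_0+\sum_{i\in S}f_i(A_i(X))$. Here $f_0$ does not depend on $X$, and the $f_i$ are arbitrary square-integrable functions.

A scheme is a \emph{$b$-bit scheme}, for an integer $b\ge1$, if the survivors write at most $bp$ bits in total on a public blackboard. The blackboard determines who writes next. Each bit is an arbitrary measurable function of the blackboard and of the writer's storage. The output $\hat g$ is an arbitrary function of the blackboard. Shared randomness is allowed.
\end{definition}

Every one-round scheme with a linear decoder and messages of finite variance is additive. In a $b$-bit scheme, feedback from the master is free, since it is a function of the blackboard.

\begin{definition}[$\epsilon$-approximate scheme]
The recovery error is
\[
\err(S)=\frac{1}{Np}\,\E\big[\|\hat g-g\|^2\mid S\big].
\]
A sequence of schemes is \emph{$\epsilon$-approximate} if $\PP[\err(S)>\epsilon]\to0$ as $n\to\infty$.
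\end{definition}

The mean of $g$ given $\beta$ is known to everyone, so the error is measured on the scale of the fluctuation of $g$. This agrees with~\cite{wls}. Suppose a gradient code gives weight $w_k$ to partition $k$, and the master corrects the mean. If $\psi$ is not constant, then $\err(S)$ is within constant factors of $\frac1n\sum_k(w_k-1)^2$.

Expand $\psi=\sum_k\psi_k\He_k/\sqrt{k!}$ in the probabilists' Hermite polynomials, and define
\begin{equation}
\tau(r)=\sum_{k\ge r}\psi_k^2,\qquad
\Lambda(\epsilon)=\min_{r\ge1}\big\{r+\log_+(\tau(r)/\epsilon)\big\}.
\end{equation}

\subsection{Main Results}

The link $\psi$ and the probability $\delta$ are fixed. The quantities $N$, $p$, $b$ and $\epsilon>0$ may depend on $n$. The constructions assume that $n$ divides $N$.

\begin{theorem}\label{thm:main}
Suppose that $\tau(r)^{1/r}\to1$. This holds for logistic regression with any $R>0$. Fix $\gamma\in(0,1)$, let $\epsilon\to0$, and put $M=\min\{n,1/\epsilon\}$.
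\begin{enumerate}
\item Consider schemes that are additive, or are $b$-bit schemes with $N\ge M^{110/\gamma}b^3p$. If their load is at most $(1-\gamma)\log M/\log(1/\delta)$, then $\PP[\err(S)>\epsilon]\to1$.
\item There is an $\epsilon$-approximate fractional repetition code of load at most $(1+\gamma)\log M/\log(1/\delta)$. It is additive, uses one round, and has $b=O(n\log(n/\epsilon))$.
\end{enumerate}
\end{theorem}

The next theorem makes no assumption on the spectrum.

\begin{theorem}\label{thm:general}
Suppose that $\psi$ is not constant, $\epsilon\ge1/n$ and $\epsilon\to0$.
\begin{enumerate}
\item Consider schemes that are additive, or are $b$-bit schemes with $N\ge\epsilon^{-25}b^3p$. If their load is at most $\Lambda(\epsilon)/(80\log(1/\delta))$, then $\PP[\err(S)>\epsilon]\to1$.
\item If $p\ge\log(1/\epsilon)$, there is an $\epsilon$-approximate scheme of load at most $5\Lambda(\epsilon)/(1-\delta)$. It is additive, uses one round, and has $b=O(n^2\log^2n)$.
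\end{enumerate}
\end{theorem}

We have not optimized the exponents. Up to a small change of constants, both theorems also hold when exactly $\lfloor\delta n\rfloor$ uniformly chosen workers straggle, as in~\cite{wls}. Indeed, with high probability such a survivor set can be placed between two Bernoulli sets with parameters arbitrarily close to $1-\delta$, and a scheme can always ignore survivors.

\textbf{Notation}: Logarithms are natural, $\log_+t=\max\{0,\log t\}$, and $L=\log(1/\delta)$. The Euclidean norm is $\|\cdot\|$. For a random vector $V$, we write $\|V\|_q=(\E\|V\|^q)^{1/q}$.

\section{Minimum Computation Load}

Since no sample need be lost, we look for a part of the gradient that the survivors hold jointly but cannot extract. The argument has three steps.
\begin{enumerate}
\item[(i)] We cover the survivors by $T$ random groups, each holding a small fraction of the data.
\item[(ii)] We isolate a component of the gradient that depends, for every group, on something that group cannot see.
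\item[(iii)] We show that a short conversation reveals almost nothing about the value of this component.
\end{enumerate}

\subsection{Random Groups}

For $G\subseteq[n]$, let $Q_G$ be the orthogonal projection of $\R^{N\times p}$ onto $\bigcap_{i\in G}\ker A_i$. The $j$th logit is $\langle\beta,x_j\rangle=\langle z,X\rangle$, where $z=e_j\beta^{\top}$. Its conditional variance given the storage of $G$ is
\[
\phi_z(G)=\|Q_Gz\|^2\in[0,1].
\]
For a cover $S=S_1\cup\dots\cup S_T$, with $T\ge1$, define
\begin{equation}
\Phi=\E_z\prod_{t=1}^T\phi_z(S_t),
\end{equation}
where $\E_z$ averages over $\beta$ and over a uniform $j\in[N]$. For uncoded data, $\Phi$ is the fraction of lost samples. It plays the same role for coded data.

We choose the groups independently and allow them to overlap. Each worker joins each group with probability $1-\delta^{1/T}\le L/T$, so the union has the law of $S$. A dimension count and Jensen's inequality then give $\E\Phi\ge(1-dL/T)^T$ for $T\ge dL$. This tends to $\delta^d$, whatever the encoding. The following lemma is the version with high probability.

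\begin{lemma}\label{lem:groups}
Let the load be at most $d$, where $d>0$. Let $\theta\in(0,1]$, and suppose that $\lambda=1-(1+\theta)dL/T$ is positive. For the random groups above,
\[
\PP\Big[\Phi<\frac{\theta\lambda^T}{4}\Big]\le\frac{16Ld^2}{\theta^2n\lambda^{T+1}} .
\]
\end{lemma}

\subsection{The Hidden Component}

Fix the cover and $\beta$. Write $Q_t=Q_{S_t}$, and let $\Pi$ project onto the matrices $W$ with $W\beta=0$. The operator
\[
\Sigma_0=I-\frac1{2T}\sum_tQ_t-\frac12\Pi
\]
is positive semidefinite. We may therefore generate the data as
\begin{equation}\label{eq:split}
X=\Sigma_0^{1/2}\zeta_0+\frac1{\sqrt{2T}}\sum_{t=1}^TQ_t\zeta_t+\frac1{\sqrt2}W .
\end{equation}
Here $\zeta_0,\dots,\zeta_T$ are standard Gaussian matrices, $W$ is standard Gaussian on the range of $\Pi$, and all are independent. The storage of group $t$ does not depend on $\zeta_t$. The logits $X\beta$ do not depend on $W$.

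Let $\E_t$ integrate out $\zeta_t$, apply $\psi$ entrywise, and put
\begin{equation}
h=\frac{\psi(X\beta)-y}{\sqrt N},\qquad v=\prod_{t=1}^T(I-\E_t)\,h,\qquad Z=W^{\top}v .
\end{equation}
The vector $Z\in\beta^\perp$ is the \emph{hidden component}. It satisfies $\E_tZ=0$ for every $t\in[T]$. Define $H=\E\|v\|^2$, where the expectation includes $\beta$.

\begin{lemma}\label{lem:energy}
For every cover and every integer $\nu\ge4$,
\[
H\ge\tfrac12\,(1-e^{-\nu/2})^T\,\tau(2\nu T)\,\Phi .
\]
\end{lemma}

\subsection{Interaction and Nonlinear Decoding}

An additive output is uncorrelated with $Z$. The output of a general protocol need not be. The next lemma, which is the main technical step, bounds this correlation.

\begin{lemma}\label{lem:comm}
Fix a cover, $\beta$, and the shared randomness of a $b$-bit scheme. Let $\chi_\pi$ be the indicator that the final blackboard is $\pi$. Then
\[
\sum_\pi\big\|\E[\chi_\pi Z]\big\|\le\eta\sqrt p,\qquad\text{where }\ 
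\eta=900\,K^{1/4}\,2^{3T/2}\Big(\frac{b^3p}{N}\Big)^{1/8}.
\]
\end{lemma}

To prove it, we shift $W$ by $vw^{\top}$ and study the law of the blackboard as a function of $w$. By a discrepancy estimate, this function is close to a polynomial of degree $bp$ on a large ball. It is also bounded on that ball. These two facts force its effective degree to be much smaller than $p$ at the typical radius $\sqrt p$. Hypercontractivity then limits its correlation with a $p$-dimensional Gaussian vector.

Lemma~\ref{lem:comm} gives a converse for every survivor set and every finite system.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C_0$ with the following property. Let $S=S_1\cup\dots\cup S_T$ be any cover with $H>0$. Then $\err(S)\ge H/8$ for every additive scheme, and for every $b$-bit scheme with
\[
N\ge C_0K^2\,(2^T/H)^{12}\,b^3p .
\]
\end{theorem}

We apply this with $T$ a large multiple of $d$. If the spectrum decays more slowly than every exponential, then Lemma~\ref{lem:energy} costs an arbitrarily small part of the exponent in $\delta^d$. The logistic link has such a spectrum.

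\begin{lemma}\label{lem:logistic}
If $\psi(t)=1/(1+e^{-Rt})$ with $R>0$, then $\tau(r)\ge e^{-C_R\sqrt r}$ for all $r\ge1$, where $C_R$ depends only on $R$.
\end{lemma}

\section{Code Design}

\subsection{Precoded Repetition Code}

The construction combines Lagrange coding~\cite{lcc} with fractional repetition~\cite{tandon,cpe,wls}. Write $\psi=\psi_{<r}+\rho$, where $\psi_{<r}$ is the part of the Hermite expansion of degree less than $r$.

\begin{definition}[Precoded repetition code]
Given integers $r,d_1,d_2$, put $d=d_1+d_2+1$ and $J=\lceil n/d\rceil$, and assume $d^2\le n$. Divide the samples into batches $(X_k,y^{(k)})$, $k\in[J]$, of $dN/n$ rows each, padding with zero rows. Let $(X(u),y(u))$ be the polynomial of degree less than $J$ that equals $(X_k,y^{(k)})$ at $u=k$.
\begin{itemize}
\item \emph{Precode layer.} For each integer $u$ with $J<u\le J+d_1J$, one worker stores $X(u)$ and sends $X(u)^{\top}\big(\psi_{<r}(X(u)\beta)-y(u)\big)$.
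\item \emph{Repetition layer.} For each $k\in[J]$, a set of $d_2$ workers store $X_k$ and send $X_k^{\top}\rho(X_k\beta)$.
\end{itemize}
\end{definition}

The code has load at most $d$ and uses $(d-1)J\le n$ workers. The master interpolates the messages of the first layer and adds the values at $u=1,\dots,J$. It then adds one message of the second layer for each batch. If a batch has no surviving copy, the master uses the mean of the missing message. Fractional repetition is the variant with $d_1=0$, in which the second layer sends the whole batch gradient. Appendix~\ref{app:codes} analyzes both codes, including quantization.

\textbf{Example 1.} For $\psi(t)=(1+\cos t)/2$, we have $\psi_k^2=1/(4e\,k!)$ for even $k\ge2$, and $\psi_k=0$ for odd $k$. Hence $\Lambda(\epsilon)=\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$. The precode improves on uncoded storage by an unbounded factor, so Theorem~\ref{thm:main} needs an assumption on the spectrum.

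\subsection{The Role of the Sample Size}

The condition on $N/p$ has an operational reason. Following~\cite{lee}, let the workers store blocks of rows under an MDS code of redundancy slightly above $1/(1-\delta)$. In a first round the master recovers $X\beta$. The gradient is then a known linear function of the surviving blocks, and a second round computes it.

This protocol has constant load, and its workers send $O(N+np)$ real numbers. When $N\le np$, that is the same order of traffic as an ordinary gradient code. Theorem~\ref{thm:main} shows that the benefit is gone once $N/p$ exceeds a polynomial in $n$ and $b$.

\section{Conclusion}

For logistic regression with Gaussian features, the logarithmic tradeoff of~\cite{wls} holds for all linear encodings of the data, and repetition has the optimal leading constant. This is true for all additive schemes, and for all interactive schemes when the number of samples per coordinate is polynomially large. For other bounded Lipschitz links, the Hermite spectrum determines the gain from precoding up to a constant factor.

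Three questions remain open: the load under nonlinear or data-dependent storage, the exact value of $N/p$ at which interaction stops helping, and the leading constant in Theorem~\ref{thm:general}.

\appendix

\subsection{Standard Facts}

For a centered Gaussian variable $V$ of variance $\sigma^2$, let $V^{[m]}=\sigma^m\He_m(V/\sigma)$ be its $m$th Wick power, extended by continuity to $\sigma=0$. Then $e^{V-\sigma^2/2}=\sum_mV^{[m]}/m!$ and $\E(V^{[m]})^2=m!\,\sigma^{2m}$. Facts (F1)--(F3) can be found in~\cite{janson}.

\textbf{(F1)} Let $V,V'$ be independent standard Gaussian variables and $c\in[0,1]$. Then $\E[\He_m(cV+\sqrt{1-c^2}V')\mid V]=c^m\He_m(V)$. Also $\He_m(u)=\E(u+\mathrm iV)^m$.

\textbf{(F2)} Let $V_1,\dots,V_D$ be centered and jointly Gaussian. Take $D$ blocks of $m$ points. Then $\E\prod_iV_i^{[m]}$ is a sum over the perfect matchings with no edge inside a block. Each matching contributes the product of $\E V_iV_j$ over its edges, where $i$ and $j$ are the blocks joined by the edge.

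\textbf{(F3)} A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$. Since $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, it follows that $\|P\|_2\le3^k\|P\|_1$.

\textbf{(F4)} A mean-zero $\sigma$-Lipschitz function $\Gamma$ of a standard Gaussian vector satisfies $\PP[|\Gamma|>t]\le2e^{-t^2/(2\sigma^2)}$~\cite{blm}. Hence $\|\Gamma\|_\ell\le3\sigma\sqrt\ell$ for every integer $\ell\ge1$.

\textbf{(F5)} Let $\zeta_1,\dots,\zeta_T$ be independent, let $f$ be real and bounded, and let $\chi_t\in[0,1]$ not depend on $\zeta_t$. Then~\cite{bns}
\[
\Big|\E\, f\prod_t\chi_t\Big|^{2^T}\le\E\prod_{\omega\in\{0,1\}^T}f(\zeta_1^{\omega_1},\dots,\zeta_T^{\omega_T}),
\]
where $\zeta_t^0,\zeta_t^1$ are independent copies of $\zeta_t$. This follows from $T$ applications of the Cauchy--Schwarz inequality.

\textbf{(F6)} If a polynomial of degree at most $B$ is bounded by $1$ on $[-1,1]$, then its coefficient of order $m\ge1$ is at most $(eB/m)^m$ in absolute value. Indeed, Bernstein's bound on ellipses~\cite{dl} shows that the polynomial is at most $(t+\sqrt{1+t^2})^B\le e^{Bt}$ on the complex disc of radius $t$. Now apply Cauchy's estimate with $t=m/B$.

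\subsection{Proof of Lemma~\ref{lem:groups}}

\begin{proof}
The second moment operator of $z$ is $I/(Np)$, so $\E_z\phi_z(G)=\operatorname{rank}(Q_G)/(Np)$. The function $\phi_z$ is nonincreasing and $\phi_z(\emptyset)=1$. Adding a worker lowers the rank by at most $dNp/n$. Therefore
\begin{equation}\label{eq:rank}
\E_z\big[\phi_z(G\setminus\{i\})-\phi_z(G\cup\{i\})\big]\le d/n\quad\text{for all }G\text{ and }i.
\end{equation}

Let $q=1-\delta^{1/T}\le L/T$, and let $\bar\phi_z$ be the mean of $\phi_z(S_1)$ over $S_1$. By~\eqref{eq:rank}, $\E_z(1-\bar\phi_z)\le qd\le dL/T$. By Markov's inequality, $\bar\phi_z\ge\lambda$ with probability at least $\theta/(1+\theta)\ge\theta/2$ over $z$.

Put $c_z=(\lambda/\bar\phi_z)^T$ if $\bar\phi_z\ge\lambda$, and $c_z=0$ otherwise. Let
\[
\Phi'=\E_z\Big[c_z\prod_t\phi_z(S_t)\Big]\le\Phi .
\]
The groups are independent, so $\E\Phi'\ge\theta\lambda^T/2$.

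The variable $\Phi'$ is a function of the $nT$ independent indicators of the events $i\in S_t$. Let $\Delta_{it}$ be its decrease when that indicator changes from $0$ to $1$. By~\eqref{eq:rank}, $0\le\Delta_{it}\le d/n$. Average first over the other groups, and use $c_z\bar\phi_z^{T-1}\le\lambda^{T-1}$. This gives $\E\Delta_{it}\le\lambda^{T-1}d/n$. The Efron--Stein inequality~\cite{blm} yields
\[
\operatorname{Var}\Phi'\le q(1-q)\sum_{i,t}\E\Delta_{it}^2\le Ld^2\lambda^{T-1}/n .
\]
Chebyshev's inequality for the event $\Phi'<\E\Phi'/2$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}

\begin{proof}
Fix $z=e_j\beta^{\top}$. By~\eqref{eq:split}, the standard Gaussian variable $\xi=\langle z,X\rangle$ is a sum of independent terms. The term containing $\zeta_t$ has variance $q_t=\phi_z(S_t)/(2T)$.

For $U\subseteq[T]$, put $\E_U=\prod_{t\in U}\E_t$. By (F1),
\[
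\E[\psi(\xi)\,\E_U\psi(\xi)]=\sum_k\psi_k^2\Big(1-\sum_{t\in U}q_t\Big)^k .
\]
The operator $\prod_t(I-\E_t)=\sum_U(-1)^{|U|}\E_U$ is an orthogonal projection that annihilates constants. Hence, for this $\beta$,
\[
N\,\E v_j^2=\sum_k\psi_k^2\sum_{U\subseteq[T]}(-1)^{|U|}\Big(1-\sum_{t\in U}q_t\Big)^k .
\]
By inclusion--exclusion, the inner sum is the probability that every color $t\in[T]$ appears in $k$ independent draws, where color $t$ has probability $q_t$.

Generate a draw by choosing a uniform color in $[2T]$ and keeping a color $t\le T$ with probability $\phi_z(S_t)$. Let $\kappa_k$ be the probability that all of $1,\dots,T$ are chosen in $k$ draws. By considering the first occurrence of each color, the inner sum is at least $\kappa_k\prod_t\phi_z(S_t)$.

If the number of draws is Poisson with mean $\nu T$, all colors are chosen with probability $(1-e^{-\nu/2})^T$. That number exceeds $2\nu T$ with probability at most $(e/4)^{\nu T}$. So for $k\ge2\nu T$ and $\nu\ge4$,
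\[
\kappa_k\ge(1-e^{-\nu/2})^T-(e/4)^{\nu T}\ge\tfrac12(1-e^{-\nu/2})^T .
\]
Sum over these $k$, and average over $j$ and $\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comm}}

\begin{proof}
Put $B=bp$ and $D=2^T$. Identify $\beta^\perp$ with $\R^{p-1}$, so that $W$ is a standard Gaussian $N\times(p-1)$ matrix. Given $\zeta=(\zeta_0,\dots,\zeta_T)$, the vector $Z$ is Gaussian with covariance $\|v\|^2I$. Wick powers of its coordinates are taken with respect to this conditional law.

There are at most $2^B$ transcripts. For each of them, $\chi_\pi$ is a product of indicators, one for each survivor, each depending only on that survivor's storage. Assign every survivor to a group that contains it. Then $\chi_\pi=\prod_t\chi_{\pi,t}$, where $\chi_{\pi,t}$ does not depend on $\zeta_t$.

\textbf{Step 1: resampled copies of $v$ are nearly orthogonal.}
The linear map $\zeta\mapsto X\beta$ has norm $1$, because its output has identity covariance. Thus $h$ is $K/\sqrt N$-Lipschitz in $\zeta$, and $\|h\|\le1$. The vector $v$ is a signed sum of $D$ averages of $h$. Hence $\|v\|\le D$, and $v$ is $DK/\sqrt N$-Lipschitz.

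For $\omega\in\{0,1\}^T$, let $v^\omega=v(\zeta_0,\zeta_1^{\omega_1},\dots,\zeta_T^{\omega_T})$. If $\omega_t\ne\omega'_t$, integrating out $\zeta_t^{\omega_t}$ shows that $\E\langle v^\omega,v^{\omega'}\rangle=0$. This inner product is $\sigma$-Lipschitz with $\sigma=2D^2K/\sqrt N$. By (F4),
\begin{equation}\label{eq:overlap}
\big\|\langle v^\omega,v^{\omega'}\rangle\big\|_\ell\le3\sigma\sqrt\ell\qquad(\omega\ne\omega').
\end{equation}

\textbf{Step 2: the transcript under a shift.}
For $w\in\R^{p-1}$, let $P_\pi(w)$ be the probability of $\pi$ when $W$ is replaced by $W+vw^{\top}$. These numbers are nonnegative and sum to $1$. The formula for a shifted Gaussian density gives
\[
P_\pi(w)=\E\big[\chi_\pi e^{\langle w,Z\rangle-\|w\|^2\|v\|^2/2}\big]=\sum_{m\ge0}P_{\pi,m}(w).
\]
Here $P_{\pi,m}$ is the homogeneous polynomial
\begin{equation}\label{eq:Pm}
P_{\pi,m}(w)=\frac{\E[\chi_\pi\langle w,Z\rangle^{[m]}]}{m!}=\sum_{|\alpha|=m}\E[\chi_\pi Z^{[\alpha]}]\frac{w^\alpha}{\alpha!},
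\end{equation}
and $Z^{[\alpha]}=\prod_iZ_i^{[\alpha_i]}$. The expansion is valid for all $w$, since $v$ is bounded. Define
\[
\mu_m=\sup_{\|w\|=1}\sum_\pi|P_{\pi,m}(w)| .
\]
The second moment of a Wick power gives, for $m\ge1$,
\begin{equation}\label{eq:trivial}
\mu_m\le D^m/\sqrt{m!}\le\big(D\sqrt{e/m}\big)^m .
\end{equation}

For a second bound, fix a unit vector $w$, so that $Ww$ is standard Gaussian in $\R^N$. Apply (F5) conditionally on $(\zeta_0,W)$, and then Jensen's inequality:
\[
\big|\E[\chi_\pi\langle w,Z\rangle^{[m]}]\big|^D\le\E\prod_{\omega}\langle Ww,v^\omega\rangle^{[m]} .
\]
Integrate over $W$ using (F2). With $\ell=Dm/2$, there are at most $(Dm)^\ell$ matchings. Each gives a product of $\ell$ inner products $\langle v^\omega,v^{\omega'}\rangle$ with $\omega\ne\omega'$. By H\"older's inequality and~\eqref{eq:overlap}, the right side is at most $(3\sigma(Dm)^{3/2})^{\ell}$. Take the $D$th root, divide by $m!\ge(m/e)^m$, and sum over $\pi$. This gives
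\begin{equation}\label{eq:high}
\mu_m\le2^B\big(\kappa\,m^{-1/4}\big)^m,\qquad\kappa=7\sqrt K\,D^2N^{-1/4}.
\end{equation}

\textbf{Step 3: the low-order coefficients.}
Fix a unit vector $w$ and signs $s_\pi\in\{\pm1\}$. The function $t\mapsto\sum_\pi s_\pi P_\pi(tw)$ is bounded by $1$ on $\R$. Put $t_0=B^{1/4}/(2\kappa)$. For $|t|\le t_0$, by~\eqref{eq:high}, its terms of order above $B$ total at most $\sum_{m>B}2^{B-m}=1$. So its Taylor polynomial of degree $B$ is bounded by $2$ on $[-t_0,t_0]$. Apply (F6), and maximize over $w$ and the signs:
\begin{equation}\label{eq:low}
\mu_m\le2\,(e\Omega/m)^m\quad(1\le m\le B),\qquad\Omega=B/t_0=2\kappa B^{3/4}.
\end{equation}

\textbf{Step 4: the effective degree at the Gaussian scale.}
Let $a=1/(10D)$ and
\[
Y=aZ+\sqrt{1-a^2\|v\|^2}\;Y_0,
\]
where $Y_0$ is an independent standard Gaussian vector. Then $Y$ is standard Gaussian in $\R^{p-1}$. Let $f_\pi(Y)=\E[\chi_\pi\mid Y]$, and let $f_{\pi,m}$ be its Hermite component of degree $m$. Note that $\sum_\pi\|f_\pi\|_1=1$.

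By (F1), $\E[\chi_\pi\He_\alpha(Y)]=a^{|\alpha|}\E[\chi_\pi Z^{[\alpha]}]$. Comparing with~\eqref{eq:Pm} and using (F1) again,
\[
f_{\pi,m}(Y)=a^m\,\E_{Y'}P_{\pi,m}(Y+\mathrm iY'),
\]
where $Y'$ is an independent copy of $Y$. Every homogeneous polynomial $P$ of degree $m$ satisfies
\[
P(Y+\mathrm iY')=\frac{2^m}{2\pi}\int_0^{2\pi}P(Y\cos t+Y'\sin t)\,e^{\mathrm imt}\,dt .
\]
To check this, write the argument as $\frac12e^{-\mathrm it}(Y+\mathrm iY')+\frac12e^{\mathrm it}(Y-\mathrm iY')$ and expand. For each $t$ this argument is standard Gaussian, and $\E\|Y\|^m\le(p+m)^{m/2}$. Therefore
\[
\sum_\pi\|f_{\pi,m}\|_1\le\big(2a\sqrt{p+m}\big)^m\mu_m .
\]
Put $k_0=16a\Omega\sqrt p$. Use~\eqref{eq:low} for $m<p$, which is allowed since $p\le B$, and use~\eqref{eq:trivial} for $m\ge p$. We obtain
\begin{equation}\label{eq:levels}
\sum_\pi\|f_{\pi,m}\|_1\le
\begin{cases}
2\,(k_0/(2m))^m,&1\le m<p,\\
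2^{-m},&m\ge p .
\end{cases}
\end{equation}

\textbf{Step 5: the linear term.}
Let $u_\pi=\E[f_\pi(Y)Y]=a\,\E[\chi_\pi Z]$. We claim that
\[
\sum_\pi\|u_\pi\|\le18\sqrt{k_0}.
\]
If $k_0<1$, this follows from $\|f_{\pi,1}\|_1=\sqrt{2/\pi}\,\|u_\pi\|$ and from~\eqref{eq:levels} with $m=1$.

Otherwise, let $k=\lfloor k_0\rfloor$ and $\tilde f_\pi=\sum_{m\le k}f_{\pi,m}$. By~\eqref{eq:levels},
\[
\sum_\pi\|\tilde f_\pi\|_1\le1+\sum_{m>k}2^{1-m}\le2 .
\]
Interpolation between $L^1$ and $L^2$, together with (F3), gives
\[
\|\tilde f_\pi\|_{1+1/k}\le\|\tilde f_\pi\|_1^{1-2/(k+1)}\|\tilde f_\pi\|_2^{2/(k+1)}\le9\|\tilde f_\pi\|_1 .
\]
For any unit vector $w$, H\"older's inequality and (F3) now give
\[
\langle w,u_\pi\rangle=\E[\tilde f_\pi(Y)\langle w,Y\rangle]\le9\|\tilde f_\pi\|_1\,\|\langle w,Y\rangle\|_{k+1}\le9\sqrt k\,\|\tilde f_\pi\|_1 .
\]
This proves the claim.

Finally, $\Omega=14\sqrt K\,D^2\sqrt p\,(b^3p/N)^{1/4}$. Hence
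\[
\sum_\pi\|\E[\chi_\pi Z]\|\le\frac{18\sqrt{k_0}}{a}=72\sqrt{10D\Omega\sqrt p}\le\eta\sqrt p .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Expectations now include $\beta$ and the shared randomness. Put $p'=p-1\ge p/2$. Let $F$ and $\hat F$ be the projections of $g/\sqrt N$ and $\hat g/\sqrt N$ onto $\beta^\perp$. Then $\err(S)\ge\|\hat F-F\|_2^2/p$.

By~\eqref{eq:split}, $F$ equals $W^{\top}h/\sqrt2$ plus a function of $(\beta,\zeta)$. Since $v$ is an orthogonal projection of $h$, we have $\E\langle h,v\rangle=H$. Consequently,
\begin{equation}\label{eq:corr}
\E\langle F,Z\rangle=p'H/\sqrt2,\qquad\|Z\|_2^2=p'H .
\end{equation}

For an additive scheme, each term of $\hat F$ is free of some $\zeta_t$ with $t\ge1$. As $\E_tZ=0$, we get $\E\langle\hat F,Z\rangle=0$. By~\eqref{eq:corr} and Cauchy--Schwarz, $\|\hat F-F\|_2^2\ge p'H/2$. Thus $\err(S)\ge H/4$.

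For a $b$-bit scheme, take $C_0=72000^8$, so that $\eta\le H^{3/2}/80$. Put $A=4/\sqrt H$, and let $\mathcal C$ be the nearest-point map onto the ball of radius $A\sqrt p$. This map is $1$-Lipschitz.

Given $\beta$ and $X\beta$, the vector $F$ is centered Gaussian in $\beta^\perp$ with covariance $\|h\|^2I$. Hence $\E\|F\|^4\le p'(p'+2)\le p^2$. Since $\|F-\mathcal CF\|\le\|F\|^2/(4A\sqrt p)$, we get
\[
\|F-\mathcal CF\|_2\le\sqrt p/(4A).
\]
Given $\beta$ and the shared randomness, $\mathcal C\hat F$ is a function of the transcript. Lemma~\ref{lem:comm} therefore gives $|\E\langle\mathcal C\hat F,Z\rangle|\le A\eta p$. Combining these bounds with~\eqref{eq:corr},
\begin{align*}
\|\hat F-F\|_2&\ge\|\mathcal C\hat F-F\|_2-\|F-\mathcal CF\|_2
\ge\frac{p'H/\sqrt2-A\eta p}{\sqrt{p'H}}-\frac{\sqrt p}{4A}\\
&\ge\sqrt{p'H}\Big(\frac1{\sqrt2}-\frac1{10}-\frac{\sqrt2}{16}\Big)\ge\frac{\sqrt{p'H}}2 .
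\end{align*}
Thus $\err(S)\ge H/8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:logistic}}

\begin{proof}
The classical sine transform of $1/\sinh$ gives
\[
\psi(t)-\frac12=\frac12\tanh\frac{Rt}2=\int_0^\infty\frac{\sin(ut)}{R\sinh(\pi u/R)}\,du .
\]
For odd $k$ and standard Gaussian $V$, we have $\E[\sin(uV)\He_k(V)]=(-1)^{(k-1)/2}u^ke^{-u^2/2}$. Fubini's theorem applies because $|\sin(ut)|\le u|t|$. Hence
\[
|\psi_k|=\frac1{\sqrt{k!}}\int_0^\infty\frac{u^ke^{-u^2/2}}{R\sinh(\pi u/R)}\,du .
\]
Restrict the integral to $[\sqrt k,\sqrt k+1]$, and use $k!\le e\,k^{k+1/2}e^{-k}$. This gives $|\psi_k|\ge c_R\,k^{-1/4}e^{-(1+\pi/R)\sqrt k}$ for some $c_R>0$. One of $r$ and $r+1$ is odd, which proves the lemma.
\end{proof}

\subsection{Proof of the Converses in Theorems~\ref{thm:main} and~\ref{thm:general}}

In both proofs, we generate $S$ as the union of the random groups of Lemma~\ref{lem:groups}. All inequalities are for sufficiently large $n$.

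\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $d=(1-\gamma)\log M/L$, $\theta=\gamma/4$ and $T=\lceil dL/\theta\rceil$. Then $T\le2\log M/\theta$ and $\lambda\ge1-2\theta\ge1/2$. Using $\log(1-t)\ge-t/(1-t)$,
\[
\log\lambda^T\ge-\frac{(1+\theta)(1-4\theta)}{1-2\theta}\log M\ge-(1-\theta)\log M .
\]
Since $M\le n$, Lemma~\ref{lem:groups} shows that $\Phi\ge\theta M^{\theta-1}/4$, except with probability $O(n^{-\theta}\log^2n)$.

Choose a constant $\nu\ge4$ with $-\log(1-e^{-\nu/2})\le\theta^2/6$. Then $(1-e^{-\nu/2})^T\ge M^{-\theta/3}$. The hypothesis on $\tau$ gives $\tau(2\nu T)=M^{-o(1)}$. On the event above, Lemma~\ref{lem:energy} yields
\[
H\ge M^{-1+2\theta/3-o(1)}>8/M\ge8\epsilon .
\]
Also $2^T\le M^{8/\gamma}$, so $C_0K^2(2^T/H)^{12}\le M^{110/\gamma}$. Theorem~\ref{thm:finite} gives $\err(S)>\epsilon$. By Lemma~\ref{lem:logistic}, the logistic link satisfies the hypothesis on $\tau$.
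\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 1]
Write $\Lambda=\Lambda(\epsilon)$. A bounded nonconstant function is not a polynomial. So $\tau(r)>0$ for every $r$, and $\Lambda\to\infty$. Taking $r=1$ shows that $\Lambda\le1+\log(1/\epsilon)$.

Let $d=\Lambda/(80L)$, $\theta=1$, $\nu=4$ and $T=\lceil\Lambda/20\rceil$. Then $\lambda\ge1/2$. As $\epsilon\ge1/n$, the failure probability in Lemma~\ref{lem:groups} tends to zero. Outside the failure event, Lemma~\ref{lem:energy} gives
\[
H\ge\frac18\Big(\frac{1-e^{-2}}2\Big)^T\tau(8T)\ge\frac18e^{-T}\tau(8T).
\]
Since $8T<\Lambda$, the definition of $\Lambda$ forces $\tau(8T)\ge\epsilon e^{\Lambda-8T}$. Hence $H\ge\epsilon e^{\Lambda-9T}/8>8\epsilon$. Finally $2^T\le1/\epsilon$, so $C_0K^2(2^T/H)^{12}\le\epsilon^{-25}$. Theorem~\ref{thm:finite} gives $\err(S)>\epsilon$.
\end{proof}

\subsection{Proof of Achievability in Theorems~\ref{thm:main} and~\ref{thm:general}}\label{app:codes}

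\begin{proof}
We first show that real-valued messages give error at most $\epsilon/4$ with probability $1-o(1)$. Let $f$ be the fraction of samples whose batch has no survivor in the repetition layer. Then $\E f=\delta^{d_2}$. In both codes $d=O(\log n)$, so $d^2\le n$ for large $n$ and $J\to\infty$.

\textbf{Fractional repetition.} Take $d_1=0$ and $d_2=\lceil(1+\gamma/2)\log M/L\rceil$. For large $n$, the load is at most $(1+\gamma)\log M/L$. Given $\beta$, the samples contribute independently, and each has second moment at most $p$. So the error is at most $f$.

If $M=1/\epsilon$, Markov's inequality gives $\PP[f>\epsilon/4]\le4M^{-\gamma/2}$. If $M=n$, a union bound gives $\PP[f>0]\le n^{-\gamma/2}$. Both bounds tend to zero.

\textbf{Precoded repetition.} Let $r$ attain the minimum in $\Lambda=\Lambda(\epsilon)$. Take $d_1=\lceil2(r+1)/(1-\delta)\rceil$ and $d_2=\lceil2\Lambda/L\rceil$. Since $r\le\Lambda$, $L\ge1-\delta$ and $\Lambda\to\infty$, the load is at most $5\Lambda/(1-\delta)$ for large $n$.

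The messages of the first layer are values of a polynomial of degree at most $(r+1)(J-1)$. The number of survivors in that layer is binomial with mean at least $2(r+1)J$. So interpolation succeeds with probability $1-o(1)$. On that event the error is at most $fV$, where
\[
V=\frac{(p-1)\tau(r)+\E[\rho(\xi)^2\xi^2]}{p}
\]
and $\xi$ is standard Gaussian. By (F3), $\|\rho(\xi)\|_8\le1+7^{r/2}$. For every $A>0$, H\"older's inequality gives
\[
\E[\rho(\xi)^2\xi^2]\le A^2\tau(r)+\|\rho(\xi)\|_8^2\,\|\xi\|_8^2\;\PP[|\xi|>A]^{1/2}.
\]
As $r\le1+\log(1/\epsilon)$, some $A^2=O(\log(1/\epsilon))$ makes the last term at most $\epsilon$. Since $p\ge\log(1/\epsilon)$, we obtain $V=O(\tau(r)+\epsilon)=O(\epsilon e^\Lambda)$. Therefore $\E[fV]=O(\epsilon e^{-\Lambda})=o(\epsilon)$, and Markov's inequality applies.

\textbf{Quantization.} Each worker subtracts the mean of its message given $\beta$, and divides by $\sqrt N$. It clips every coordinate to $[-A',A']$ and rounds it to a multiple of $1/A'$. This takes $O(\log A')$ bits per coordinate. If the normalized coordinate has fourth moment at most $m_4$, the resulting $L^2$ error is at most $(1+\sqrt{m_4})/A'$.

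Given $\beta$, each message is a sum of at most $N$ independent row contributions. So $m_4$ can be taken to be a constant times the largest fourth moment of a coordinate of one contribution. The decoder adds a constant to a linear combination of the messages. Let $U$ bound the sum of the absolute values of its coefficients. The choice $A'=\lceil2U(1+\sqrt{m_4})/\sqrt\epsilon\,\rceil$ adds at most $\sqrt\epsilon/2$ to $\sqrt{\err(S)}$. The total error is then at most $\epsilon$.

For fractional repetition, $U\le n$ and $m_4=O(1)$. Summing over the workers gives $b=O(n\log(n/\epsilon))$.

For the precoded scheme, all interpolation and evaluation points are integers in $[1,2n]$. Every Lagrange coefficient is therefore at most $(2n)^n$ in absolute value. It follows that $U$ and $m_4$ are at most $\exp(O(rn\log n))$. Since $r=O(\log n)$ and $\epsilon\ge1/n$, we get $b=O(n^2\log^2n)$.
\end{proof}

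\end{document}
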